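\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\theproposition}{\arabic{section}.\arabic{proposition}}
\renewcommand{\thelemma}{\arabic{section}.\arabic{lemma}}
\renewcommand{\thedefinition}{\arabic{section}.\arabic{definition}}
\renewcommand{\theassumption}{\arabic{section}.\arabic{assumption}}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
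\newcommand{\dd}{\,\mathrm d}
\newcommand{\av}{^{(N)}}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Growth Laws for the Optimal Realized Cost of Large Populations in Linear-Quadratic Mean-Field Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies infinite-horizon linear-quadratic mean-field control of $N$ agents, each driven by its own scalar Brownian motion through state- and control-dependent noise. The weights are positive definite, and the criterion is a fixed quantile of the realized cost per agent. All centralized controls are allowed, and stabilizability is not assumed. For bounded initial states with nondegenerate limiting mean and covariance, the optimal cost stays bounded as $N\to\infty$ exactly when the mean-field system is mean-square stabilizable. The Riccati feedback is then asymptotically optimal at every quantile. For the same initial states and almost every choice of coefficients, the optimal cost is $N^{2/p^*-1+o(1)}$. Here $p^*$ is the supremum of the moment orders in $[1,2]$ that can be stabilized in the mean-field limit, and $p^*=1$ if there is none. The case $p^*=1$ rests on coordination. Under a Kalman rank condition on the diffusion coefficients, every sufficiently large population can be stabilized almost surely, at a cost per agent of at most $N$ times a power of $\log N$. This holds even when no control stabilizes the mean-field limit.
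\end{abstract}

\section{Introduction}

Mean-field (MF) models replace a large population by one representative agent coupled to its own law \cite{LL,HCM07}. In the linear-quadratic (LQ) case with multiplicative noise, Yong \cite{Yong} reduced the MF control problem to two Riccati equations. Huang \emph{et al.} \cite{HLY} treated the infinite horizon, which leads to a pair of generalized algebraic Riccati equations (GAREs). That theory rests on MF-$L^2$-stabilizability. Sun \emph{et al.} \cite{SYZ} recently characterized this property and showed that it depends on whether the initial state is random.

Reinforcement learning methods rely on the same assumption. Building on \cite{LLPX}, Li \emph{et al.} \cite{LLX} solve the GAREs by policy iteration. Their implementation replaces expectations by averages over finitely many sample paths, and it accepts an initial gain when the simulated trajectories are seen to decay. The assumption thus concerns second moments of an infinite population, whereas an operator sees and pays for one run of a finite population. Under multiplicative noise these can be far apart, because moments are carried by rare paths \cite{Arnold}. Two questions follow. Is the Riccati feedback still the best choice when only the cost actually incurred matters? And when the assumption fails, can a large population be stabilized at all, and at what price?

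The usual results linking finite populations to their limit concern the expected cost; see Huang \emph{et al.} \cite{HCM12}, Lacker \cite{Lacker}, Wang \emph{et al.} \cite{WZZ}, and Huang and Yang \cite{HY}. They work in regimes where the limiting cost is finite. For a single system with noisy actuation, Ranade and Sahai \cite{RS} showed how stabilizability depends on the order of the moment. For uncontrolled MF systems with multiplicative noise, power-law tails and their finite-size effects have been studied in physics \cite{BM,Tak,VLP}. We know of no earlier determination of the optimal realized cost of a controlled population.

Here we take the model of \cite{LLX} with $N$ agents and positive definite weights. The initial states are bounded, with convergent empirical mean and covariance. Let $V_N$ be the smallest cost per agent that some centralized control guarantees with a fixed probability $\theta\in(0,1)$. Our lower bounds outside the stabilizable case also need the limiting mean and covariance to be nondegenerate (Assumption \ref{a:nd}). The contributions are as follows.

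(i) Optimality Aspect: If the MF system is $L^2$-stabilizable, then $V_N$ converges to the Riccati value, and the Riccati feedback attains this value in probability. Otherwise $V_N\to\infty$. So boundedness of the optimal realized cost characterizes the standing assumption.

(ii) Growth Aspect: Let $p^*$ be the supremum of the $p\in[1,2]$ for which the MF system is $L^p$-stabilizable, with $p^*=1$ if there is none. We prove
\[
V_N=N^{2/p^*-1+o(1)} .
\]
This requires a non-marginality condition and, if $p^*=1$, the rank condition in (iii). Both hold for Lebesgue-almost all coefficients. When $p^*>1$, decentralized controls achieve the exponent, so centralization cannot improve it.

(iii) Coordination Aspect: Suppose that the pair $(C,D)$ of individual diffusion coefficients is controllable. Then every sufficiently large population can be stabilized almost surely, with $V_N\le N(\log N)^\nu$ for some $\nu$. The drift and the MF coupling are arbitrary. The conclusion can fail for two agents, and it can hold when every control lets the mean of the MF limit grow exponentially.

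The coefficients are known throughout; no learning algorithm is proposed. The control in (iii) observes all Brownian motions and uses gains that grow with $N$.

Several ingredients are borrowed. The criterion is that of quantile hedging \cite{FL}. Adjoint processes as certificates go back to Bismut \cite{Bismut}, and are used for controllability in \cite{BQT,WYYY}. Reaching a target by betting on the noise is the doubling strategy behind Dudley's theorem \cite{Dudley}. Using a quickly reachable direction as a new control is the saturation technique of geometric control \cite{JK}. It is also well known that a sum of $N$ geometric Brownian motions obeys a law of large numbers up to times of order $\log N$ \cite{BBM}. We use this fact to cancel the side effects that doubling strategies have through the mean field.

Section \ref{s2} formulates the problem. Section \ref{s3} states the results and proves all of them except the coordination theorem. Section \ref{s4} proves that theorem and gives examples.

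\emph{Notation:} For $\bx=(x^1,\dots,x^N)$ we write
\[
x\av=\frac1N\sum_ix^i,\qquad \wt x^i=x^i-x\av,\qquad \|\bx\|_p=\Big(\sum_i|x^i|^p\Big)^{1/p}.
\]
The norm of a random variable is $\|\cdot\|_{L^p}$, and $q$ is the exponent conjugate to $p$. For a coefficient $\Pi$ we put $\wh\Pi=\Pi+\ol\Pi$. The letters $L$ and $c$ denote positive constants that may change from line to line. They never depend on $N$ or on the control. BDG stands for Burkholder--Davis--Gundy.

\section{Problem Formulation and Preliminaries}\label{s2}

\subsection{Problem Formulation}

The MF system of \cite{HLY,LLX}, started at time zero, is
\begin{equation}\label{mf}
\dd X=\big(AX+\ol A\,\E X+Bu+\ol B\,\E u\big)\dd s+\big(CX+\ol C\,\E X+Du+\ol D\,\E u\big)\dd W,
\end{equation}
with $X\in\RR^n$, $u\in\RR^m$ and constant coefficients. The corresponding population is
\begin{equation}\label{pop}
\left\{\begin{aligned}
&\dd X^i=b^i\dd s+\sigma^i\dd W^i,\qquad X^i(0)=x^i,\qquad 1\le i\le N,\\
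&b^i=AX^i+\ol AX\av+Bu^i+\ol Bu\av,\\
&\sigma^i=CX^i+\ol CX\av+Du^i+\ol Du\av,
\end{aligned}\right.
\end{equation}
where $W^1,\dots,W^N$ are independent scalar Brownian motions. A \emph{control} is any process $u=(u^1,\dots,u^N)$ that is progressively measurable for their joint filtration and almost surely locally square integrable.

Put $\phi(x,u)=\ip{Qx}{x}+2\ip{Sx}{u}+\ip{Ru}{u}$, and define $\wh\phi$ in the same way from $\wh Q,\wh S,\wh R$. Replacing expectations by averages in the cost of \cite{LLX} gives the \emph{realized cost}
\[
J_N(u)=\int_0^\infty\ell(s)\dd s,\qquad \ell=\frac1N\sum_i\phi(\wt X^i,\wt u^i)+\wh\phi(X\av,u\av).
\]

\noindent{\bf Condition (PDC).} The forms $\phi$ and $\wh\phi$ are positive definite.
\smallskip

We assume (PDC) throughout. Then $\ell$ is comparable to $\frac1N\sum_i(|X^i|^2+|u^i|^2)$, uniformly in $N$.
\smallskip

\noindent{\bf Problem (N-LQ).} For a fixed $\theta\in(0,1)$, find
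\[
V_N=\inf\big\{r\ge0:\ \PP(J_N(u)\le r)\ge\theta\text{ for some control }u\big\}.
\]

The initial states may depend on $N$. The next assumption is also in force throughout.

\begin{assumption}\label{a:init}
The $x^i$ are deterministic and bounded uniformly in $i$ and $N$. As $N\to\infty$, $x\av\to x_0$ and $\frac1N\sum_i\wt x^i(\wt x^i)^\top\to\Sigma$.
\end{assumption}

Some lower bounds need more.

\begin{assumption}\label{a:nd}
The matrix $\Sigma$ is positive definite. If $(\wh A,\wh B)$ is not stabilizable, then $\zeta x_0\ne0$ for some complex row vector $\zeta$ with $\zeta\wh B=0$, $\zeta\wh A=\mu\zeta$ and $\operatorname{Re}\mu\ge0$.
\end{assumption}

By the Hautus test, the second requirement only excludes $x_0$ from a proper subspace. Some such assumption is needed. For instance, if $\wh C=0$ and $\wh D=0$, agents with equal states and equal controls feel no noise.

We record three elementary estimates. First, let $\tau_r=\inf\{s:\int_0^s\ell>r\}$, so that $\tau_r=\infty$ on $\{J_N\le r\}$. It\^o's formula, localization and Fatou's lemma give, for every bounded stopping time $\tau\le\tau_r$,
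\begin{equation}\label{budget}
\frac1N\sum_i\E\Big[|X^i(\tau)|^2+\int_0^\tau\big(|X^i|^2+|b^i|^2+|\sigma^i|^2\big)\dd s\Big]\le L(1+r).
\end{equation}
Second, every continuous local martingale $\cM$ starting at zero satisfies
\begin{equation}\label{qv}
\PP\big(\sup|\cM|\ge\eps,\ \langle\cM\rangle_\infty\le\delta\big)\le\delta/\eps^2 .
\end{equation}
The third is a moment bound that is uniform in $N$.

\begin{lemma}\label{l:mom}
Let $p\ge1$ and $T>0$. If $X^i(0)=x^i$ and
$\dd X^i=(AX^i+\ol AX\av+f^i)\dd s+(CX^i+\ol CX\av+g^i)\dd W^i$, then
\[
\sum_i\E\sup_{[0,T]}|X^i|^p\le L\sum_i\Big[|x^i|^p+\E\Big(\int_0^T|f^i|\dd s\Big)^p+\E\Big(\int_0^T|g^i|^2\dd s\Big)^{p/2}\Big],
\]
where $L$ depends only on $p$, $T$ and the coefficients. In particular, for \eqref{pop} the left side is at most $L\|\bx\|_p^p+L\sum_i\E(\int_0^T|u^i|^2\dd s)^{p/2}$.
\end{lemma}

\begin{proof}
We have $N\sup|X\av|^p\le\sum_i\sup|X^i|^p$. By the BDG inequality, on an interval of length $\Delta\le1$ the linear terms therefore contribute at most $L\Delta^{p/2}$ times the left side. After localization they can be absorbed for small $\Delta$, and we iterate over intervals. The last claim uses $N\|u\av\|_{L^2(0,T)}^p\le\sum_i\|u^i\|_{L^2(0,T)}^p$.
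\end{proof}

\subsection{MF-$L^p$-Stabilizability}

Let $X^{z,u}$ solve the equation of an isolated agent,
\begin{equation}\label{one}
\dd X=(AX+Bu)\dd s+(CX+Du)\dd W,\qquad X(0)=z.
\end{equation}
For $1\le p\le2$ put
\[
\kappa_p(T)=\max_{|z|=1}\ \inf_u\|X^{z,u}(T)\|_{L^p},
\]
with the infimum over bounded controls adapted to $W$. This infimum is a seminorm in $z$. By Lemma \ref{l:mom}, it is unchanged if we allow all $u$ with $\E(\int_0^T|u|^2\dd s)^{p/2}<\infty$.

Approximating $X(s)$ by finitely valued random variables and concatenating controls gives $\kappa_p(s+t)\le\kappa_p(s)\kappa_p(t)$. Since $\kappa_p$ is locally bounded, the limit
\[
\rho_0(p)=\lim_{T\to\infty}T^{-1}\log\kappa_p(T)\in[-\infty,\infty)
\]
exists. It is nondecreasing in $p$. Let $\wh\rho$ be the largest real part of an uncontrollable eigenvalue of $(\wh A,\wh B)$, with $\wh\rho=-\infty$ if there is none.

\begin{definition}
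Put $\rho(p)=\max\{\rho_0(p),\wh\rho\}$. System \eqref{mf} is \emph{MF-$L^p$-stabilizable} if $\rho(p)<0$. Its \emph{index} $p^*$ is the supremum of such $p\in[1,2]$, with $p^*=1$ if there is none.
\end{definition}

Sun and Yong \cite{SY} proved that \eqref{one} has a mean-square stabilizing constant gain if and only if each initial state admits a control with $\E\int_0^\infty(|X|^2+|u|^2)\dd s<\infty$. Hence $\rho(2)<0$ is equivalent to the solvability of the two Lyapunov inequalities in \cite[Proposition 2.1]{LLX}. In that case the GAREs
\begin{equation}\label{gare}
\left\{\begin{aligned}
&A^\top P+PA+C^\top PC+Q=K^\top(R+D^\top PD)K,\\
&\wh A^\top\wh P+\wh P\wh A+\wh C^\top P\wh C+\wh Q=\wh K^\top(\wh R+\wh D^\top P\wh D)\wh K,\\
&K=-(R+D^\top PD)^{-1}(B^\top P+D^\top PC+S),\\
&\wh K=-(\wh R+\wh D^\top P\wh D)^{-1}(\wh B^\top\wh P+\wh D^\top P\wh C+\wh S)
\end{aligned}\right.
\end{equation}
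have a solution with $P>0$ and $\wh P>0$; see \cite{HLY} and \cite[Theorem 3.1]{LLX}.

When a rate cannot be achieved, an adjoint process certifies this.

\begin{proposition}\label{p:dual}
Let $1\le p\le2$, $\gamma<\rho_0(p)$ and $T>0$. There is a pair $(Y,Z)$ on $[0,T]$, adapted to $W$, with $\E\sup|Y|^2<\infty$ and
\begin{equation}\label{dual}
\dd Y=-(A^\top Y+C^\top Z)\dd s+Z\dd W,\qquad B^\top Y+D^\top Z=0,\qquad |Y(0)|=1.
\end{equation}
It satisfies $|Y(s)|\le2e^{-\gamma s}M(s)^{1/q}$, where $M$ is a nonnegative continuous martingale with $M(0)=1$; for $p=1$, read $M^{1/q}=1$. Moreover, with $L$ depending only on $A$ and $C$,
\begin{equation}\label{energy}
\cI:=\E\int_0^T\big(|Y|^2+|Z|^2\big)\dd s\le L\Big(e^{-2\gamma T}+\int_0^Te^{-2\gamma s}\dd s\Big).
\end{equation}
\end{proposition}

\begin{proof}
The function $e^{-\gamma t}\kappa_p(t)$ is locally bounded and tends to infinity. So there is $T'>T$ at which it is at least half of its supremum over $[0,T']$. That is,
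\begin{equation}\label{record}
\kappa_p(T'-s)\le2e^{-\gamma s}\kappa_p(T'),\qquad 0\le s\le T'.
\end{equation}
Let the unit vector $z$ attain $\kappa_p(T')$. This number is the $L^p$ distance from $X^{z,0}(T')$ to the subspace $\{X^{0,u}(T'):u\text{ bounded}\}$. By the Hahn--Banach theorem, some $\cF_{T'}$-measurable $\eta$ annihilates the subspace and satisfies
\[
\|\eta\|_{L^q}=1/\kappa_p(T'),\qquad \E\ip{\eta}{X^{z,0}(T')}=1.
\]

Since $q\ge2$, the backward equation in \eqref{dual} with $Y(T')=\eta$ has a square-integrable solution, and $\E\sup|Y|^2<\infty$ \cite[Chapter 7]{YZ}. For a solution of \eqref{one} on $[s,T']$ with bounded control, It\^o's formula gives
\[
\E\big[\ip{\eta}{X(T')}\,\big|\,\cF_s\big]=\ip{Y(s)}{X(s)}+\E\Big[\int_s^{T'}\ip{B^\top Y+D^\top Z}{u}\dd t\,\Big|\,\cF_s\Big].
\]
Taking $s=0$ shows that $B^\top Y+D^\top Z=0$ and $\ip{Y(0)}{z}=1$.

Next start at time $s$ from a deterministic unit vector, with a nearly optimal control that depends only on later increments of $W$. The conditional H\"older inequality yields
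\[
|Y(s)|\le\frac{\kappa_p(T'-s)}{\kappa_p(T')}M(s)^{1/q},\qquad M(s)=\frac{\E[|\eta|^q\,|\,\cF_s]}{\E|\eta|^q},
\]
with $M^{1/q}$ replaced by $1$ if $q=\infty$. Thus $|Y(0)|=1$, and \eqref{record} gives the bound on $Y$.

By Jensen's inequality, $\E|Y(s)|^2\le4e^{-2\gamma s}$. It\^o's formula for $|Y|^2$ gives $\E\int_0^T|Z|^2\le2\E|Y(T)|^2+L\E\int_0^T|Y|^2$. This proves \eqref{energy}.
\end{proof}

\section{The Optimal Realized Cost of Problem (N-LQ)}\label{s3}

The last part of the main theorem uses a controllability condition on the noise.
\smallskip

\noindent{\bf Condition (NC).} Either $\operatorname{rank}[D,CD,\dots,C^{n-1}D]=n$, or $D=0$ and $\operatorname{rank}[CB,C^2B,\dots,C^nB]=n$.

\begin{theorem}\label{t:main}
Let (PDC) and Assumption \ref{a:init} hold, and fix $\theta\in(0,1)$. The constants $L$ and $c$ below may depend on $p$ and $\theta$.
\begin{enumerate}
\item[(a)] If $\rho(2)<0$, then $V_N\to V:=\operatorname{tr}(P\Sigma)+\ip{\wh Px_0}{x_0}$. The feedback
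\begin{equation}\label{fb}
u^{*i}=K\wt X^i+\wh KX\av
\end{equation}
satisfies $J_N(u^*)\to V$ in probability.
\item[(b)] If $1<p\le2$ and $\rho(p)<0$, then $V_N\le LN^{2/p-1}$ for large $N$. The bound is achieved by a control in which each agent uses only its own noise and periodic samples of its own state and of $X\av$.
\item[(c)] Let Assumption \ref{a:nd} hold. If $\rho(2)\ge0$, then $V_N\to\infty$. If $1\le p<2$ and $\rho(p)>0$, then $V_N\ge cN^{2/p-1}$ for large $N$. The same bound holds if $\rho(p)=0$ and $4/3\le p<2$.
\item[(d)] Let (NC) hold. For all large $N$ there is a control under which, almost surely, $J_N<\infty$ and all agents converge to zero exponentially. Moreover, $V_N\le N(\log N)^\nu$ for large $N$, where $\nu$ depends only on the coefficients of \eqref{mf}.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:law}
Let (PDC) and Assumptions \ref{a:init} and \ref{a:nd} hold. Suppose that $p^*>1$ or that (NC) holds. Suppose also that $\rho$ does not vanish identically on a nondegenerate subinterval of $[1,4/3]$. Then, for every $\theta\in(0,1)$,
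\[
\lim_{N\to\infty}\frac{\log V_N}{\log N}=\frac2{p^*}-1 .
\]
Condition (NC) and the condition on $\rho$ hold for Lebesgue-almost all coefficients of \eqref{mf}.
\end{theorem}

\begin{proof}
The upper bound follows from (b) with $p\uparrow p^*$ if $p^*>1$, and from (d) otherwise.

For the lower bound, note that $\rho(p)\ge0$ for $p>p^*$. If $p^*<p<4/3$, then $\rho(p)>0$, since otherwise $\rho$ vanishes on $(p^*,p]$. So for $p^*<2$ we may apply (c) and let $p\downarrow p^*$. For $p^*=2$, parts (a) and (c) give $\liminf V_N>0$.

Condition (NC)'s first alternative fails only on a proper algebraic set. For fixed $p$, the function $\rho(p)$ is Borel in the coefficients, because $\kappa_p(T)$ and $\wh\rho$ are upper semicontinuous. Replacing $A$ by $A+\lambda I$ adds $\lambda$ to $\rho(p)$. By Fubini's theorem, the coefficients with $\rho(p)=0$ for some rational $p$ form a null set.
\end{proof}

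We have not determined the exponent for the excluded marginal systems, nor whether the logarithm in (d) can be removed.

The idea for (a) is to compare an arbitrary control with \eqref{fb} along the same noise. The usual completion of squares is insufficient, because its martingale term need not be small under an arbitrary control. The martingale term of its polarization is small.

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
Starred symbols refer to the feedback \eqref{fb}. Define
\[
\cV(\bx,\mathbf y)=\frac1N\sum_i\ip{P\wt x^i}{\wt y^i}+\ip{\wh Px\av}{y\av},
\]
so that $\cV(\bx,\bx)\to V$. By \eqref{gare}, for any control the sum of $\ell$ and the drift of $\cV(\bX,\bX)$ is
\[
\frac1N\sum_i|\wt u^i-K\wt X^i|^2_{R+D^\top PD}+|u\av-\wh KX\av|^2_{\wh R+\wh D^\top P\wh D}+\frac1{N^2}\sum_i\ip{(\wh P-P)\sigma^i}{\sigma^i},
\]
where $|v|_\Pi^2=\ip{\Pi v}{v}$. For $u^*$ the squares vanish, and the last term is at most $L\ell^*/N$. For large $N$ the drift of $\cV(\bX^*,\bX^*)$ is thus at most $-\ell^*/2\le-c\cV(\bX^*,\bX^*)$. Hence
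\begin{equation}\label{decay}
\E\,\cV(\bX^*(T),\bX^*(T))+\E\int_T^\infty\ell^*\dd s\le Le^{-cT},\qquad T\ge0 .
\end{equation}

Let $\ell^\circ$ be the bilinear form of $\ell$, evaluated at $(\bX,u)$ and $(\bX^*,u^*)$. Polarization gives
\begin{equation}\label{polar}
\int_0^T\ell^\circ\dd s=\cV(\bx,\bx)-\cV(\bX(T),\bX^*(T))+\frac1{N^2}\sum_i\int_0^T\ip{(\wh P-P)\sigma^i}{\sigma^{*i}}\dd s+\cM(T),
\end{equation}
where
\[
\dd\cM=\frac1N\sum_i\Big(\ip{P\wt X^i+\wh PX\av}{\sigma^{*i}}+\ip{P\wt X^{*i}+\wh PX^{*(N)}}{\sigma^i}\Big)\dd W^i .
\]

Fix $T$ and $r$, and put $\Xi=\max_i\sup_{[0,T]}|X^{*i}|$. Lemma \ref{l:mom} for the closed loop gives $\E\Xi^4=O(N)$. Also $\langle\cM\rangle_T\le L\Xi^2J_N(u)/N$. By \eqref{qv}, $\cM(T)$ tends to zero in probability on $\{J_N(u)\le r\}$, uniformly in $u$. So does the third term on the right of \eqref{polar}, which is bounded by $LN^{-1}\sqrt{J_N(u)J_N(u^*)}$. The second term is bounded by the Cauchy--Schwarz inequality, \eqref{budget} and \eqref{decay}. Therefore
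\[
\limsup_{N\to\infty}\ \sup_u\ \PP\Big(J_N(u)\le r,\ \Big|\int_0^T\ell^\circ\dd s-V\Big|>\eps\Big)\le\frac{L\sqrt{1+r}}{\eps}\,e^{-cT/2}.
\]

Take first $u=u^*$. Using \eqref{decay}, and letting $T\to\infty$ and then $r\to\infty$, we get $J_N(u^*)\to V$ in probability. For general $u$ we have $\int_0^T\ell^\circ\dd s\le\sqrt{J_N(u)J_N(u^*)}$. It follows that $\sup_u\PP(J_N(u)\le r)\to0$ for each $r<V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(b)]
Choose $T$ large. Since $\rho_0(p)<0$, we can pick bounded controls for the vectors of a basis and extend linearly. This gives a bounded matrix process $U$ and a solution $\Phi$ of \eqref{one}, with control $U$ and $\Phi(0)=I$, such that $\|\Phi(T)z\|_{L^p}\le|z|/16$ for all $z$. Since $\wh\rho<0$, there is a bounded deterministic $\wh U$ such that
\[
\wh\Phi'=\wh A\wh\Phi+\wh B\wh U,\qquad \wh\Phi(0)=I,\qquad |\wh\Phi(T)|\le1/8 .
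\]
Let $\dd\Psi=A\Psi\dd s+(C\Psi+\wh C\wh\Phi+\wh D\wh U)\dd W$ with $\Psi(0)=0$, so that $\E\Psi=0$. A superscript $i$ denotes the copy driven by $W^i$.

For an arbitrary initial configuration $\bx$, set on $[0,T]$
\[
u^i=U^i\wt x^i+\wh Ux\av,\qquad \check X^i=\Phi^i\wt x^i+(\wh\Phi+\Psi^i)x\av .
\]
Then $\check X^i$ solves \eqref{pop} with $(X\av,u\av)$ replaced by $(\wh\Phi x\av,\wh Ux\av)$. The latter pair is the expectation of $(\check X\av,u\av)$, because $\sum_i\wt x^i=0$.

Independent centered variables $\xi_i$ in a Hilbert space satisfy $\E\|\sum_i\xi_i\|^p\le2^p\sum_i\E\|\xi_i\|^p$, by symmetrization. So the deviation of $(\check X\av,u\av)$ from its expectation, measured in $L^2(0,T)$, has $p$th moment at most $LN^{-p}\|\bx\|_p^p$. The same holds for $\check X\av(T)$. Apply Lemma \ref{l:mom} to $\bX-\check\bX$, which is forced by this deviation:
\[
\E\|\bX(T)-\check\bX(T)\|_p^p\le LN^{1-p}\|\bx\|_p^p .
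\]

Write $\alpha(\bx)=\|\wt\bx\|_p$ and $\beta(\bx)=N^{1/p}|x\av|$. Then $\alpha\le2\|\cdot\|_p$ and $\beta\le\|\cdot\|_p\le\alpha+\beta$. With $\eps_N=LN^{1/p-1}\to0$ and a constant $L_1\ge1$, we obtain
\begin{align*}
\|\alpha(\bX(T))\|_{L^p}&\le\tfrac18\alpha(\bx)+L_1\beta(\bx)+\eps_N\|\bx\|_p,\\
\|\beta(\bX(T))\|_{L^p}&\le\tfrac18\beta(\bx)+\eps_N\|\bx\|_p .
\end{align*}
For large $N$, the norm $\alpha+8L_1\beta$ is therefore at least halved in $L^p$ over one period. Repeat the construction on each interval $[kT,(k+1)T]$, starting from the current state.

Since $t\mapsto t^{p/2}$ is subadditive, Lemma \ref{l:mom} now gives
\[
\E(NJ_N)^{p/2}\le L\sum_{k\ge0}\E\|\bX(kT)\|_p^p\le L\|\bx\|_p^p\le LN .
\]
Markov's inequality completes the proof.
\end{proof}

For (c), we attach a copy of the adjoint process to each agent. The constraint in \eqref{dual} removes the individual controls. Weights that sum to zero nearly remove the MF terms. What remains is a quantity that no cheap control can change.

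\begin{proof}[Proof of Theorem \ref{t:main}(c)]
Suppose first that $\wh\rho\ge0$, and take $\zeta$ from Assumption \ref{a:nd}. Then $e^{-\mu s}\zeta X\av(s)-\zeta x\av$ is a local martingale whose quadratic variation is at most $LJ_N/N$. If $J_N<\infty$, then $\liminf_{s\to\infty}|X\av(s)|=0$, so the supremum of its modulus is at least $|\zeta x\av|$. By \eqref{qv}, $\PP(J_N\le r)\le Lr/N$ for large $N$. Thus $V_N\ge cN$, which gives every claim in (c).

It remains to treat the hypotheses with $\rho_0$ in place of $\rho$. Take $(Y,Z)$ from Proposition \ref{p:dual}, and let $(Y^i,Z^i)$ be its copy driven by $W^i$. We claim that, for large $N$, every control and every $H>1$,
\begin{equation}\label{key}
\PP(J_N\le r)\le N\,\PP\Big(\sup_{[0,T]}|Y|\ge H\Big)+L\Big(\frac{H^2(1+r)}N+\frac{r\cI}N+\frac{r\cI}{T^2}\Big).
\end{equation}
Here $L$ does not depend on $r$, $H$, $T$ or the pair $(Y,Z)$.

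Put $w_i=\ip{Y(0)}{\wt x^i}$ and
\[
G(s)=\frac1N\sum_iw_i\ip{Y^i(s)}{X^i(s)} .
\]
The $w_i$ are bounded and sum to zero. Since $\Sigma>0$, we have $G(0)=\frac1N\sum_iw_i^2\ge4c_0$ for large $N$, where $c_0>0$ depends only on $\Sigma$. By \eqref{dual}, $G=G(0)+F+\cM$, where
\begin{align*}
\dd F&=\big[\ip{Y^w}{\ol AX\av+\ol Bu\av}+\ip{Z^w}{\ol CX\av+\ol Du\av}\big]\dd s,\\
\dd\cM&=\frac1N\sum_iw_i\big[\ip{Y^i}{\sigma^i}+\ip{Z^i}{X^i}\big]\dd W^i,
\end{align*}
and $(Y^w,Z^w)=\frac1N\sum_iw_i(Y^i,Z^i)$.

The pair $(Y^w,Z^w)$ is a centered average of independent terms. Hence $\E\int_0^T(|Y^w|^2+|Z^w|^2)\dd s\le L\cI/N$. The Cauchy--Schwarz and Markov inequalities give
\begin{equation}\label{k1}
\PP\Big(J_N\le r,\ \sup_{[0,T]}|F|>c_0\Big)\le Lr\cI/N .
\end{equation}

Let $\tau$ be the minimum of $T$, $\tau_r$ and the first time at which some $|Y^i|$ reaches $H$. By It\^o's formula and Young's inequality, the drift of $|Y^i|^2|X^i|^2$ is at least
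\[
\tfrac12|Z^i|^2|X^i|^2-L|Y^i|^2\big(|X^i|^2+|b^i|^2+|\sigma^i|^2\big).
\]
Localizing and using \eqref{budget}, we get $\sum_i\E\int_0^\tau|Z^i|^2|X^i|^2\dd s\le LH^2N(1+r)$. The same bound holds for $\sum_i\E\int_0^\tau|Y^i|^2|\sigma^i|^2\dd s$. Doob's inequality gives
\begin{equation}\label{k2}
\PP\Big(\sup_{[0,\tau]}|\cM|>c_0\Big)\le LH^2(1+r)/N .
\end{equation}

Suppose now that $J_N\le r$, that no $|Y^i|$ reaches $H$, and that the events in \eqref{k1} and \eqref{k2} do not occur. Then $\tau=T$ and $G\ge2c_0$ on $[0,T]$. Integrating,
\[
2c_0T\le L\sqrt r\,\Big(\frac1N\sum_i\int_0^T|Y^i|^2\dd s\Big)^{1/2}.
\]
This has probability at most $Lr\cI/T^2$, which proves \eqref{key}.

For $p<2$, take $T=\sqrt N$, $H=H_0N^{1/q}$ with $H_0>2e$, and $r=c_1N^{2/p-1}=c_1N^{1-2/q}$.
\begin{itemize}
\item If $\rho_0(p)>0$, choose a fixed $\gamma\in(0,\rho_0(p))$. Then $\cI\le L$ by \eqref{energy}.
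\item If $\rho_0(p)=0$ and $p\ge4/3$, choose $\gamma=-1/T$. Then $\cI\le L\sqrt N$ and $r\le c_1\sqrt N$.
\end{itemize}
In both cases $r\cI/N\le Lc_1$. By the maximal inequality for $M$, the first term of \eqref{key} is at most $(2e/H_0)^q$, and it is zero if $p=1$. Since $q>2$,
\[
\limsup_{N\to\infty}\ \sup_u\PP(J_N\le r)\le(2e/H_0)^q+LH_0^2c_1 .
\]
Choosing $H_0$ large and then $c_1$ small makes this less than $\theta$.

Finally let $\rho_0(2)\ge0$. Fix $r$ and $T\ge1$, and take $\gamma=-1/T$ and $H=\eps\sqrt N$. The first term of \eqref{key} tends to zero, because $\E\sup|Y|^2<\infty$. The others have upper limit at most $L\eps^2(1+r)+Lr/T$. Letting $\eps\to0$ and $T\to\infty$ gives $\sup_u\PP(J_N\le r)\to0$. Thus $V_N\to\infty$.
\end{proof}

\section{Almost Sure Stabilization by Coordination}\label{s4}

We now prove Theorem \ref{t:main}(d). Throughout this section $\Lambda=\log N$, and $N$ is large. A vector $y\in\RR^N$ is \emph{balanced} if $\sum_iy^i=0$.

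An isolated agent can move along the range of $D$ by betting on its own noise until it wins. In a population, each bet also reaches every other agent through $\ol D$ or $\ol C$. Measured in $\|\cdot\|_1$, this side effect is as large as the intended move. Balanced bets have no such effect, but then the last agent away from its target cannot bet alone. The remedy is a small reserve, spread over the whole population, that takes the opposite side of the net bet.

\subsection{Balanced Betting}

Let $g_k^i$ be independent standard normal variables, and put $\xi_k^i=g_k^i1_{\{|g_k^i|\le\Lambda\}}$. Then $\xi_k^i$ is symmetric, with variance in $[1/2,1]$. A \emph{balanced strategy} from $z_0\in\RR^N$ is a sequence
\[
z_k^i=z_{k-1}^i+y_k^i\xi_k^i,
\]
in which each $y_k$ is balanced and is a Borel function of $z_0,\xi_1,\dots,\xi_{k-1}$.

\begin{lemma}\label{l:bet}
For each $a>0$ there is $\nu$ with the following property. For large $N$ and every $z_0$, some balanced strategy with $k_*\le\Lambda^\nu$ steps, where $k_*$ depends only on $a$ and $N$, satisfies
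\[
\max_k\big(\|y_k\|_1+\|z_k\|_1\big)\le\Lambda^\nu\|z_0\|_1\quad\text{surely},\qquad
\PP\big(\|z_{k_*}\|_1>\Lambda^{-a}\|z_0\|_1\big)\le\Lambda^{-a}.
\]
\end{lemma}

\begin{proof}
We first describe one round, normalized by $\|z_0\|_1=1$. Put
\[
\eps=\Lambda^{-1/4},\qquad \beta=\Lambda^{-2},\qquad k_0=\lceil32\Lambda^5\rceil .
\]
The round has $k_0$ steps. It uses a main account $f$ and a reserve $h$, with $f_0=z_0$ and $h_0^i=\eps/N$.

At step $k$, choose signs $s_k^i=\pm1$ in turn, each opposing the running sum of the numbers $s_k^i|f_{k-1}^i|$. Then the net bet satisfies
\[
d_k:=\beta\sum_is_k^i|f_{k-1}^i|,\qquad |d_k|\le\beta\max_i|f_{k-1}^i| .
\]
Set $\beta_k=-d_k/\sum_ih_{k-1}^i$ and
\[
f_k^i=f_{k-1}^i+\beta s_k^i|f_{k-1}^i|\,\xi_k^i,\qquad h_k^i=h_{k-1}^i(1+\beta_k\xi_k^i).
\]
Then $z_k=f_k+h_k-h_0$ is a balanced strategy, with $y_k^i=\beta s_k^i|f_{k-1}^i|+\beta_kh_{k-1}^i$.

Step $k$ is executed only if
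\begin{equation}\label{rules}
\|f_{k-1}\|_1\le\frac1\eps,\qquad \frac\eps2\le\|h_{k-1}\|_1\le2\eps,\qquad \sum_{j\le k}d_j^2\le\frac1{8\eps^2}.
\end{equation}
At the first violation the round is halted: both accounts are frozen, and $y_k=0$, $\beta_k=0$ from then on.

By induction, $|\beta_k|\le2\beta/\eps^2=2\Lambda^{-3/2}$, the $h_k^i$ stay positive, and the $f_k^i$ keep their signs. Moreover,
\[
\|f_k\|_1\le2/\eps,\quad \|h_k\|_1\le3\eps,\quad \|z_k\|_1\le3/\eps,\quad \|y_k\|_1\le1,\quad \sum_k\beta_k^2\le\Lambda/2 .
\]

We bound the probability of halting, one rule at a time. The process $F_k=\|f_k\|_1$ is a nonnegative martingale with $F_0=1$. So the first rule in \eqref{rules} fails with probability at most $\eps$.

In an executed step, the increment of $F$ has conditional variance at least $\frac12\beta^2\sum_i|f_{k-1}^i|^2\ge d_k^2/2$. The sum of $d_k^2$ over executed steps thus has mean at most $2\E F_{k_0}^2\le4/\eps$. If the third rule fails while the first holds, this sum exceeds $1/(16\eps^2)$, because the next $d_k^2$ is at most $\beta^2/\eps^2$. That has probability at most $64\eps$.

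For the second rule, $\sum_i(h_k^i)^2\prod_{j\le k}(1+\beta_j^2)^{-1}$ is a supermartingale. Hence
\[
\E\sum_i(h_{k_0}^i)^2\le e^{\Lambda/2}\eps^2/N=\eps^2N^{-1/2}.
\]
The $h^i$ are orthogonal martingales whose sum starts at $\eps$. By Doob's inequality, the second rule fails with probability at most $4N^{-1/2}$.

Next, $\sqrt{1+t}\le1+t/2-t^2/16$ for $|t|\le1/2$. So each executed step multiplies the conditional mean of $|f^i|^{1/2}$ by at most $1-\beta^2/32$. Since $\sum_i|z_0^i|^{1/2}\le\sqrt N$,
\[
\E\big[\|f_{k_0}\|_1^{1/2};\ \text{no halt}\big]\le\sqrt N\,e^{-k_0\beta^2/32}\le N^{-1/2}.
\]
Altogether,
\[
\E\|z_{k_0}\|_1^{1/2}\le N^{-1/2}+\sqrt{4\eps}+\sqrt{3/\eps}\,\big(65\eps+4N^{-1/2}\big)\le L\Lambda^{-1/8}.
\]

Now play a fixed number $j>12a$ of rounds, rescaling before each one. The final vector satisfies $\E\|z\|_1^{1/2}\le L^j\Lambda^{-j/8}$, and all the $y_k$ and $z_k$ have norm at most $(3/\eps)^j$. Markov's inequality finishes the proof.
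\end{proof}

\subsection{Steering the Population}

Define the \emph{effort} of a control on $[0,\tau]$ by $\cE(u)=\sum_i(\int_0^\tau|u^i|^2\dd s)^{1/2}$.

\begin{definition}\label{d:real}
A family of possibly random displacements $\boldsymbol\delta(y)\in(\RR^n)^N$, indexed by certain vectors $y\in\RR^N$, is \emph{realizable} if the following holds. For each accuracy $a>0$ there is $\nu$ such that, for large $N$, there is a deterministic time $\tau\le\Lambda^{-a}$ with this property. For every initial configuration $\bx$ and every $y$, some control on $[0,\tau]$, measurable in $(\bx,y)$, satisfies
\[
\cE(u)\le\Lambda^\nu\varsigma\quad\text{a.s.},\qquad
\PP\big(\|\bX(\tau)-\bx-\boldsymbol\delta(y)\|_1>\Lambda^{-a}\varsigma\big)\le\Lambda^{-a},
\]
where $\varsigma=\|\bx\|_1+\|y\|_1$. A vector $e\in\RR^n$ is called
\begin{itemize}
\item \emph{steerable} if $\delta^i=y^ie$, with $y$ arbitrary, is realizable;
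\item \emph{weakly steerable} if $\delta^i=y^ie$, with $y$ balanced, is realizable;
\item \emph{excitable} if $\delta^i=y^ig^ie$, with $y$ balanced, is realizable. Here $g^i=\Delta^{-1/2}(W^i(t+\Delta)-W^i(t))$ for an interval $[t,t+\Delta]\subset[0,\tau]$ that depends only on $a$ and $N$.
\end{itemize}
\end{definition}

We shall chain such controls. Each one starts from the actual current state and uses the subsequent Brownian increments. The total effort is at most the sum of the efforts. If an intermediate state violates the bound stated for it, we set $u=0$ for the rest of the chain. This changes the control only on the failure event, and it preserves the almost sure bound on the effort.

\begin{lemma}\label{l:sat}
Let $v\in\RR^m$ and $e\in\RR^n$.
\begin{enumerate}
\item[(i)] $Dv$ is excitable. If $D=0$, then $Bv$ is weakly steerable.
\item[(ii)] If $e$ is weakly steerable, then $Ce$ is excitable.
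\item[(iii)] If $e$ is excitable, then $e$ is steerable.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $a$ and put $\Delta=\Lambda^{-4a-2}$. By Markov's inequality, an error of mean at most $L\sqrt\Delta\,\varsigma$ exceeds $\frac12\Lambda^{-a}\varsigma$ with probability at most $L\Lambda^{-a-1}$.

(i) Use $u^i=y^iv/\sqrt\Delta$ on $[0,\Delta]$. Then $u\av=0$ and $\cE(u)=|v|\|y\|_1$. Lemma \ref{l:mom} gives $\sum_i\E\sup|X^i|\le L\varsigma$. We have
\[
X^i(\Delta)-x^i-y^ig^iDv=\int_0^\Delta b^i\dd s+\int_0^\Delta(CX^i+\ol CX\av)\dd W^i .
\]
By the BDG inequality, this error has expected $\|\cdot\|_1$ norm at most $L\sqrt\Delta\,\varsigma$.

If $D=0$, use $u^i=y^iv/\Delta$ instead. The control then enters only as a drift $f^i=Bu^i$, whose integral is $y^iBv$. Lemma \ref{l:mom} again gives $\sum_i\E\sup|X^i|\le L\varsigma$, and the error $X^i(\Delta)-x^i-y^iBv$ obeys the same bound. The effort is $|v|\|y\|_1/\sqrt\Delta$.

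(ii) Consider the free evolution from a state $\bx'$. Lemma \ref{l:mom} and the BDG inequality give $\sum_i\E\sup_{[0,\Delta]}|X^i-x'^i|\le L\sqrt\Delta\|\bx'\|_1$. Inserting this in the equation yields
\begin{equation}\label{free}
\sum_i\E\big|X^i(\Delta)-x'^i-(Cx'^i+\ol Cx'^{(N)})W^i(\Delta)\big|\le L\Delta\|\bx'\|_1 .
\end{equation}

We move out along $e$, wait, and move back. First realize the displacement $\Delta^{-1/2}y^ie$ with accuracy $a'=4a+3$. Outside an event of probability $\Lambda^{-a'}$, the new state is
\[
x'^i=x^i+\Delta^{-1/2}y^ie+r_1^i,\qquad \|\mathbf r_1\|_1\le\sqrt\Delta\,\varsigma .
\]
Then use $u=0$ for a time $\Delta$. Since $y$ is balanced, the large term does not appear in $x'^{(N)}$. By \eqref{free}, the state becomes
\[
x''^i=x'^i+y^ig^iCe+r_2^i,\qquad \E\big[\|\mathbf r_2\|_1\,\big|\,\bx'\big]\le L\sqrt\Delta\,\varsigma .
\]
Outside a further event of probability $L\Lambda^{-a-1}$, we have $\|\mathbf r_2\|_1\le\frac12\Lambda^{-a}\varsigma$ and $\|\bx''\|_1\le L\varsigma/\sqrt\Delta$.

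Finally realize the displacement $-\Delta^{-1/2}y^ie$ with accuracy $a'$. Its error is at most $L\sqrt\Delta\,\varsigma$, outside an event of probability $\Lambda^{-a'}$. The net displacement is $y^ig^iCe$, with error, failure probability and duration as Definition \ref{d:real} requires. The effort is at most $\varsigma$ times a power of $\Lambda$.

(iii) Given any $y$, take the strategy of Lemma \ref{l:bet} from $z_0=-y$, with accuracy $a+1$ and exponent $\nu_1$. Carry out its $k$th step by exciting $e$ with parameter $y_k$ and accuracy $a'=a+2\nu_1+2$. The resulting vectors $g_k$ are independent standard normal vectors. The bet $y_k$ is computed from the truncations of $g_1,\dots,g_{k-1}$, so it is known when step $k$ begins.

Some truncation occurs with probability at most $2N\Lambda^{\nu_1}e^{-\Lambda^2/2}$. Some excitation fails with probability at most $\Lambda^{\nu_1-a'}$. Outside these events, induction on $k$ shows that the state after step $k$ is
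\[
x^i+(z_k^i+y^i)e+r_k^i,\qquad \|\mathbf r_k\|_1\le Lk\Lambda^{\nu_1-a'}\varsigma\le L\Lambda^{-a-2}\varsigma,
\]
and that it has norm at most $L\Lambda^{\nu_1}\varsigma$. At the end $\|z_{k_*}\|_1\le\Lambda^{-a-1}\varsigma$, except with probability $\Lambda^{-a-1}$. The total duration is at most $\Lambda^{\nu_1-a'}$, and the effort is at most $\varsigma$ times a power of $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(d)]
By Lemma \ref{l:sat}, every $C^kDv$ with $k\ge0$ is steerable. If $D=0$, so is every $C^kBv$ with $k\ge1$. Under (NC), $\RR^n$ therefore has a basis of steerable vectors.

Given any $\bx$, expand each $x^i$ in this basis. Remove the $n$ components one after another, with accuracy $2$. For some $\nu$ and all large $N$, this gives a control on an interval $[0,\tau]\subset[0,1]$ with
\[
\cE(u)\le\Lambda^\nu\|\bx\|_1,\qquad \PP\big(\|\bX(\tau)\|_1>\Lambda^{-1}\|\bx\|_1\big)\le\Lambda^{-1}.
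\]
Put $u=0$ on $(\tau,1]$. By Lemma \ref{l:mom},
\begin{equation}\label{block}
\E\Big[\sum_i\sup_{[0,1]}|X^i|+\cE(u)\Big]\le L\Lambda^\nu\|\bx\|_1,\qquad
\E\big[\|\bX(1)\|_1\,\big|\,\cF_\tau\big]\le L\|\bX(\tau)\|_1 .
\end{equation}

Let $\alpha=1/(\nu+2)$. Use Jensen's inequality on the successful event and H\"older's inequality on its complement. For large $N$,
\[
\E\|\bX(1)\|_1^\alpha\le L\big(\Lambda^{-\alpha}+\Lambda^{\nu\alpha}\Lambda^{-(1-\alpha)}\big)\|\bx\|_1^\alpha=2L\Lambda^{-\alpha}\|\bx\|_1^\alpha\le\tfrac12\|\bx\|_1^\alpha .
\]
Repeat the construction on every unit interval, so that $\E\|\bX(k)\|_1^\alpha\le2^{-k}\|\bx\|_1^\alpha$. By \eqref{block} and the Borel--Cantelli lemma, $\bX(s)\to0$ exponentially, almost surely.

The square root of $N\int_0^1\ell\dd s$ is at most $L$ times the quantity in the first bracket of \eqref{block}, and likewise on later intervals. Subadditivity gives
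\[
\E(NJ_N)^{\alpha/2}\le L\Lambda^{\nu\alpha}\|\bx\|_1^\alpha\le L(\Lambda^\nu N)^\alpha .
\]
Thus $J_N<\infty$ almost surely. By Markov's inequality, $V_N\le N\Lambda^{2\nu+1}$ for large $N$.
\end{proof}

\subsection{Three Examples}

In the examples, (PDC) and Assumptions \ref{a:init} and \ref{a:nd} are in force.

\emph{1) Every exponent in $(0,1)$ occurs.} Let $n=m=1$, with $B$, $D$ and $\wh B$ nonzero. Put $\beta=B/D$ and $\alpha=A-\beta C$. In terms of $v=CX+Du$, equation \eqref{one} reads $\dd X=(\alpha X+\beta v)\dd s+v\dd W$.

The process $Y(s)=\exp(-\alpha s-\beta W(s)-\beta^2s/2)$ solves \eqref{dual} with $Z=-\beta Y$. Hence $\kappa_p(T)\ge1/\|Y(T)\|_{L^q}$. For $p>1$, the feedback $v=-\beta X/(p-1)$ attains this bound. So
\[
\rho(p)=\alpha-\frac{\beta^2}{2(p-1)} .
\]
If $2\alpha<\beta^2$, then $V_N$ converges to the Riccati value. If $2\alpha>\beta^2$, then $p^*=1+\beta^2/(2\alpha)$, and
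\[
\lim_{N\to\infty}\frac{\log V_N}{\log N}=\frac{2\alpha-\beta^2}{2\alpha+\beta^2}.
\]

\emph{2) The case $p^*=1$ occurs on an open set.} Suppose that $n\ge2m$ and $\operatorname{rank}[B,D]=2m$. After a change of state coordinates, the columns of $[B,D]$ are orthonormal. The matrix $\Gamma=BD^\top-DB^\top$ is skew-symmetric, and $D^\top\Gamma=-B^\top$. So the choice $Z=\Gamma Y$ gives a solution of \eqref{dual}, for which
\[
\dd|Y|^2=\big(|\Gamma Y|^2-2\ip{Y}{(A^\top+C^\top\Gamma)Y}\big)\dd s .
\]
Replace $A$ by $A+\lambda I$ with $\lambda$ large. Then $|Y(s)|\le e^{-s}$, and hence $\rho(1)>0$. This persists under small changes of the coefficients. Whenever $(C,D)$ is also controllable, Theorem \ref{t:main} gives
\[
cN\le V_N\le N(\log N)^\nu\qquad\text{for large }N .
\]
Here not even the first moment of an isolated agent can be stabilized, yet all large populations can be stabilized almost surely.

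\emph{3) Two agents may be too few.} Consider
\[
\dd X^i=X^i\dd s+(u^i-u\av)\dd W^i .
\]
In the MF limit, $\E X(s)=e^sx_0$ under every control with $\E\int_0^T|u|^2\dd s<\infty$ for all $T$.

For $N=2$ the two volatilities have equal modulus. So $e^{-s}\bX(s)$ is a time-changed planar Brownian motion. On $\{J_2<\infty\}$ its clock is finite. If $\bx\ne0$, it then converges to a nonzero limit, because planar Brownian motion does not hit points. This contradicts $J_2<\infty$. Hence $J_2=\infty$ almost surely under every control.

Nevertheless, (NC) holds. Every sufficiently large population can thus be stabilized almost surely, and $V_N=N^{1+o(1)}$.

\end{document}
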